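# Sharp error accumulation rates for tensor-train sequential learning in state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how errors accumulate in the squared tensor-train (TT) recursion of Zhao and Cui for joint state and parameter learning. Existing bounds take the local errors as given, and typically grow exponentially in time unless the filter forgets its past. For data drawn from an arbitrary state-space model, we bound the total Hellinger error by the best approximation errors of the *exact* posteriors, with constants independent of the dimension. If the square roots of these posteriors have rank-$k$ errors of order $k^{-s}$, $s\neq1/2$, then a rank selection rule with ranks at most $R$ has error of order $R^{-s}T^{\max\{s,1/2\}}$ over $T$ steps. We prove that this rate is optimal among truncations of singular value type. When the previous state is integrated out before truncation, it is optimal for the square-root error among all deterministic rules. We also obtain a priori rank bounds for smooth models.

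## 1 Introduction

A state-space model describes a hidden Markov chain $X_t\in\mathcal X\subset\mathbb R^m$ and observations $Y_t$ through a transition density $f(x_t|x_{t-1},\theta)$ and a likelihood $g(y_t|x_t,\theta)$. Both involve an unknown parameter $\Theta\in\mathbb R^d$, and we allow both to change with $t$. Given a prior $p(\theta,x_0)$, filtering and parameter estimation reduce to computing marginals of
$$p_t:=p(x_t,\theta,x_{t-1}\,|\,y_{1:t}).$$

### 1.1 The error accumulation problem

Zhao and Cui (2024) approximate $p_t$ recursively. They multiply the previous approximate marginal by $fg$ to obtain a function $q_t$, and replace $q_t$ by a squared TT $\hat\pi_t$ with normalization $\hat p_t$. Their main theorem (Section 4.1 there) assumes that $g$ or $\int fg\,dx_t$ is bounded by $C$, and that $\|\sqrt{\hat\pi_k}-\sqrt{q_k}\|_{L^2}\le\epsilon_k$. It concludes that
$$D_{\rm H}(\hat p_t,p_t)\le\frac{\sqrt2}{\sqrt{p(y_{1:t})}}\sum_{k=1}^tC^{(t-k)/2}\epsilon_k.\tag{1}$$

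This leaves two difficulties. First, each predictive density $p(y_k|y_{1:k-1})$ is at most $C$, so relative errors enter (1) with weights that typically grow exponentially. Second, $q_k$ carries all earlier errors and need not be compressible when $p_k$ is. It is therefore unclear which ranks make $\epsilon_k$ small. Zhao and Cui leave this open for the squared recursion, even in smooth models.

### 1.2 Related work and contributions

Wang and Gorodetsky (2025) prove bounds of type (1) for general approximate methods, again with constants involving inverse evidences. Time-uniform bounds are known under conditions that make the filter forget; see Le Gland and Oudjane (2004), González et al. (2026) and Del Moral and Gerber (2026). A static parameter violates such conditions. Boyen and Koller (1998) control propagation by averaging over the data, and Rouchon (2011) shows that the fidelity between two quantum filters is a submartingale. Our Proposition 2 is the classical case of Rouchon's result.

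For differential equations, Bachmayr et al. (2025, 2026) and Dolbeault et al. (2026) compare computed ranks with best approximation ranks, with error bounds exponential in the final time. Liu and Barber (2020) show that the ratio of target rank to working rank governs the worst-case behaviour of a thresholding step in optimization.

Our contributions are as follows.

- **Propagation.** In every model, the root mean square Hellinger error is at most the sum of the relative local errors (Theorem 3).
- **An oracle inequality.** With a suitable rank selection rule, the local errors can be replaced by best approximation errors of the exact posteriors (Theorem 5). This holds in any dimension, and in many formats besides TT.
- **The sharp rate.** Ranks at most $R$ give error $R^{-s}T^{\max\{s,1/2\}}$ (Theorem 8), and Theorems 11 and 13 give matching lower bounds. For $s>1/2$, recursion at rank $R$ is thus as accurate in the worst case as direct approximation at rank $R/T$.
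- **Smooth models.** Ranks polynomial in the horizon and the inverse accuracy suffice (Corollary 10).

Our upper bounds hold in mean square or with high probability under the model, whereas (1) holds for each data sequence. The rank selection rule uses the energy increment idea behind the weak regularity lemma of Frieze and Kannan (1999). For fixed orthogonal projections, accumulation in squares is familiar from the quantum union bound (Gao, 2015).

### 1.3 Outline

Section 2 states the algorithm. Sections 3 and 4 prove the upper and lower bounds. Appendix A proves a regularity estimate.

### 1.4 Notation

We write $\|\cdot\|$ for the $L^2$ or Frobenius norm, and $D_{\rm H}(\hat p,p)=\|\sqrt{\hat p}-\sqrt p\|/\sqrt2$. The symbols $\mathbb P$ and $\mathbb E$ refer to the joint law of the model, including the prior. Stopping times are relative to the observations. For a unit vector $v$, let
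$$\delta(u,v)=\min_{c\in\mathbb R}\|cu-v\|.$$
This is the sine of the angle between $u$ and $v$, and $\delta(0,v)=1$. The symbols $\gtrsim_s$ and $\asymp_s$ hide positive constants depending only on $s$.

## 2 Recursive approximation with rank selection

A *format* is a sequence $\{0\}=\Sigma_0\subset\Sigma_1\subset\cdots\subset L^2$ of sets closed under scalar multiplication, with $\Sigma_k+\Sigma_l\subset\Sigma_{k+l}$. The rank of $\phi$ is the least $k$ with $\phi\in\Sigma_k$. Our main example is the set of functions whose TT ranks (Oseledets, 2011) are all at most $k$. Polynomials with $k$ terms and sums of $k$ Gaussians are others. The benchmark for the recursion is
$$E_t(k)=\inf_{\phi\in\Sigma_k}\|\sqrt{p_t}-\phi\|.$$

Let $\psi:[0,\infty)\to[0,\infty)$ be concave and differentiable, with $\psi'>0$. We say that $\phi$ is *selected from* a unit vector $u$ if
$$\operatorname{rank}\phi+\psi(\|u-\phi\|^2)<1+\inf_{\phi'}\big\{\operatorname{rank}\phi'+\psi(\|u-\phi'\|^2)\big\}.\tag{2}$$
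A measurable choice is obtained by searching countable dense subsets of the $\Sigma_k$. Comparison with $\phi'=0$ gives $\operatorname{rank}\phi\le\lceil\psi(1)\rceil$.

**Algorithm 1.** Start from the prior, and fix a reference density $\lambda$.

(a) **Update.** Set $q_t=\hat p_{t-1}(x_{t-1},\theta)\,f(x_t|x_{t-1},\theta)\,g(y_t|x_t,\theta)$.

(b) **Compression.** Compute a unit vector $u_t$ within distance $\eta_t$ of $\sqrt{q_t}/\|\sqrt{q_t}\|$, and select $\phi_t$ from $u_t$. With a defensive weight $\tau_t\in[0,1]$, set
$$\hat p_t=(1-\tau_t)\,\phi_t^2/\|\phi_t\|^2+\tau_t\lambda.$$

(c) **Marginalization.** Integrate $\hat p_t$ over $x_{t-1}$.

If $q_t=0$ we put $\phi_t=0$, and if $\phi_t=0$ we put $\hat p_t=\lambda$.

In the TT format this is Algorithm 2 of Zhao and Cui with a specific choice of the TT. We call it the *joint form*. In the *marginal form*, $x_{t-1}$ is integrated out of $q_t$ before step (b), and $p_t$ denotes $p(x_t,\theta|y_{1:t})$. Sections 3.1–3.3 apply to both forms.

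## 3 Error analysis

### 3.1 Propagation and accumulation of errors

Here $\phi_t\in L^2$ may be any measurable function of $y_{1:t}$. Define the propagated and total errors by
$$\tilde\delta_t=\delta(\sqrt{q_t},\sqrt{p_t}),\qquad \delta_t^2=\delta(\phi_t,\sqrt{p_t})^2+\tau_t,\qquad\delta_0=0.$$

**Lemma 1.** *Let $p,\hat p$ be probability densities and $v$ a unit vector.*

1. *$D_{\rm H}(\hat p,p)\le\delta(\sqrt{\hat p},\sqrt p)\le\sqrt2D_{\rm H}(\hat p,p)$.*
2. *Marginalization does not increase $\delta(\sqrt{\hat p},\sqrt p)$.*
3. *$\delta(\sqrt{\hat p_t},\sqrt{p_t})\le\delta_t$, and hence $D_{\rm H}(\hat p_t,p_t)\le\delta_t$.*
4. *$\delta(u',v)\le\delta(u,v)+\|u'-u\|/\|u\|$ for $u\ne0$.*

*Proof.* With $A=\int\sqrt{\hat pp}\in[0,1]$, we have $D_{\rm H}^2=1-A$ and $\delta^2=1-A^2$, which gives (1). Marginalization does not decrease $A$, by Cauchy–Schwarz, which gives (2). For (3), the bound $\sqrt{\hat p_t}\ge\sqrt{1-\tau_t}\,|\phi_t|/\|\phi_t\|$ yields $A^2\ge(1-\tau_t)(1-\delta(\phi_t,\sqrt{p_t})^2)\ge1-\delta_t^2$. For (4), use the minimizing $c$ for $u$, which satisfies $|c|\|u\|\le1$. ∎

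**Proposition 2.** *In every state-space model, $\mathbb E[\tilde\delta_t^2\,|\,Y_{1:t-1}]\le\delta_{t-1}^2$.*

*Proof.* Let $a$ and $\hat a$ be the square roots of the exact and approximate densities of $(x_{t-1},\theta)$ at time $t-1$. By Lemma 1, $\|c\hat a-a\|\le\delta_{t-1}$ for some $c=c(y_{1:t-1})$. In the joint form, $\sqrt{q_t}=\hat a\sqrt{fg}$ and $\sqrt{p_t}=a\sqrt{fg/p(y_t|y_{1:t-1})}$. Therefore
$$p(y_t|y_{1:t-1})\,\tilde\delta_t^2\le\int(c\hat a-a)^2fg\,dx_t\,d\theta\,dx_{t-1}.$$
By Lemma 1(2), this also holds in the marginal form. Integrate over $y_t$ and use $\int fg\,dy_t\,dx_t=1$. ∎

**Theorem 3.** *Suppose that, for constants $\kappa\ge1$, $\eta_t\ge0$ and random variables $b_t\ge0$,*
$$\delta_t^2\le\kappa\big[(\tilde\delta_t+\eta_t)^2+b_t\big],\qquad 1\le t\le T.\tag{3}$$
*Then every stopping time $\varsigma\le T$ satisfies*
$$(\mathbb E\,\delta_\varsigma^2)^{1/2}\le\mathcal B:=\kappa^{T/2}\Big[\sum_{t\le T}\eta_t+\Big(\sum_{t\le T}\mathbb E\,b_t\Big)^{1/2}\Big].$$
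*Moreover, $\mathbb P(\max_{t\le T}\delta_t\ge\Delta)\le\mathcal B^2/\Delta^2$ for all $\Delta>0$.*

*Proof.* Let $\tilde\delta_t^*$ equal $\tilde\delta_t$ on $\{\varsigma\ge t\}$ and $\delta_\varsigma$ elsewhere. This event is determined by $Y_{1:t-1}$, so Proposition 2 gives $\mathbb E(\tilde\delta_t^*)^2\le\mathbb E\,\delta_{(t-1)\wedge\varsigma}^2$. Inequality (3) remains true for $\delta_{t\wedge\varsigma}$ and $\tilde\delta^*_t$. By Minkowski's inequality, $w_t=(\kappa^{-t}\mathbb E\,\delta^2_{t\wedge\varsigma})^{1/2}$ satisfies
$$w_t^2\le(w_{t-1}+\eta_t)^2+\mathbb E\,b_t.$$
The first claim follows by induction, since $(H+\sqrt B)^2+b\le(H+\sqrt{B+b})^2$ for $H,B,b\geq0$. For the second, stop when $\delta_t$ first reaches $\Delta$. ∎

Suppose, for example, that a method achieves $\|\sqrt{\hat\pi_t}-\sqrt{q_t}\|\le\eta_t\|\sqrt{q_t}\|$. Take $\phi_t=\sqrt{\hat\pi_t}$ and $\tau_t=0$. Lemma 1(4) and Theorem 3 give the direct counterpart of (1), with no bound on $f$ or $g$:
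$$\big(\mathbb E\,D_{\rm H}(\hat p_T,p_T)^2\big)^{1/2}\le\eta_1+\dots+\eta_T.$$

### 3.2 An oracle inequality

The residual left by (2) may be large, but it is nearly orthogonal to every function of small rank. Removing it therefore does little harm when the exact posterior is close to such a function.

**Lemma 4.** *Let $u,v$ be unit vectors and let $\phi$ be selected from $u$. Put*
$$z=\|u-\phi\|^2,\qquad c=\langle u,v\rangle,\qquad\hat\delta=\|c\phi-v\|,\qquad E(k)=\operatorname{dist}(v,\Sigma_k).$$
*For integers $r\ge1$ and $L\ge0$, let $\Xi=\sum_{l=0}^L\sqrt{2^lr}\,E(2^lr)$. Then*
$$\hat\delta^2\le\delta(u,v)^2-c^2z+2|c|\left(\frac{\sqrt{2r}\,\hat\delta+7\Xi}{\sqrt{\psi'(z)}}+\sqrt z\,E(2^Lr)\right).\tag{4}$$

*Proof.* Let $e=u-\phi$, and let $0\ne h\in\Sigma_k+\mathbb R\phi$ with $k\ge1$. The competitor $\phi+\langle e,h\rangle h/\|h\|^2$ has rank at most $\operatorname{rank}\phi+k$. Its squared residual is $z-G$, where $G=\langle e,h\rangle^2/\|h\|^2$. By concavity and (2),
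$$\psi'(z)G\le\psi(z)-\psi(z-G)\le k+1\le2k.$$
Hence
$$|\langle e,h\rangle|\le\sqrt{2k/\psi'(z)}\,\|h\|.\tag{5}$$

Choose $v_l\in\Sigma_{2^lr}$ with $\|v-v_l\|=E(2^lr)$, passing to a limit if the infimum is not attained. Write
$$v-c\phi=(v_0-c\phi)+\sum_{l=0}^{L-1}(v_{l+1}-v_l)+(v-v_L).$$
The first term lies in $\Sigma_r+\mathbb R\phi$ and has norm at most $\hat\delta+E(r)$. The $l$th increment has rank at most $3\cdot2^lr$ and norm at most $2E(2^lr)$. Apply (5) to these terms and Cauchy–Schwarz to the last. Since $\sqrt2+2\sqrt6<7$, the parenthesis in (4) bounds $|\langle e,v-c\phi\rangle|$.

Finally, expanding $\delta(u,v)^2=\|ce+(c\phi-v)\|^2$ gives $\hat\delta^2=\delta(u,v)^2-c^2z+2c\langle e,v-c\phi\rangle$. ∎

**Theorem 5.** *Run Algorithm 1 in any model and any format, with $\tau_t=\tau\in(0,1]$ and $\psi(z)=N\log(1+z/\tau)$. All ranks are at most $\lceil N\log(1+1/\tau)\rceil$. For every integer $1\le r<N/4$ and every stopping time $\varsigma\le T$,*
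$$(\mathbb E\,\delta_\varsigma^2)^{1/2}\le\Big(1-\frac{4r}N\Big)^{-T/2}\Big[\sum_{t\le T}\eta_t+\Big(2T\tau+2\sum_{t\le T}\mathbb E\,\beta_t^2\Big)^{1/2}\Big],$$
*where*
$$\beta_t=\inf_{L\ge0}\Big\{E_t(2^Lr)+7\sum_{l=0}^L\sqrt{2^lr/N}\,E_t(2^lr)\Big\}.$$

*Proof.* Apply Lemma 4 to $u_t$ and $\sqrt{p_t}$. Since $1/\psi'(z)=(z+\tau)/N$, the infimum over $L$ of the parenthesis in (4) is at most $w\sqrt{z+\tau}$, where $w=\sqrt{2r/N}\,\hat\delta+\beta_t$. As $|c|\le1$,
$$-c^2z+2|c|w\sqrt{z+\tau}\le\tau+w^2\le\tau+\frac{4r}N\hat\delta^2+2\beta_t^2.$$
We also have $\delta_t^2\le\hat\delta^2+\tau$ and $\delta(u_t,\sqrt{p_t})\le\tilde\delta_t+\eta_t$. Thus (3) holds with $\kappa=(1-4r/N)^{-1}$ and $b_t=2\tau+2\beta_t^2$. It holds trivially when $q_t=0$. Now apply Theorem 3. ∎

**Corollary 6.** *If $N=8rT$ and $\eta_t=0$, then*
$$\mathbb E\,\delta_\varsigma^2\le4T\tau+\min\Big\{64\sum_{t\le T}\mathbb E\,E_t(r)^2,\ \ 25\max_{t\le T}\mathbb E\Big(\sum_{l\ge0}2^{l/2}E_t(2^lr)\Big)^2\Big\}.$$

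*Proof.* We have $(1-1/(2T))^{-T}\le2$. Taking $L=0$ gives $\beta_t\le4E_t(r)$. Letting $L\to\infty$ gives $\beta_t\le7(8T)^{-1/2}\sum_l2^{l/2}E_t(2^lr)$. ∎

The second entry of the minimum involves no sum over time. If $\mathbb E\,E_t(k)^2\le M^2k^{-2s}$ with $s>1/2$, it is at most $C_sM^2r^{-2s}$, the order of a single best approximation of rank $r$.

**Remark 7.** One can avoid optimizing over all TTs by applying (2) to each of the $J$ unfoldings in turn, renormalizing in between. Each stage is then a truncated singular value decomposition (SVD), so the sweep is ordinary TT rounding with a different choice of ranks. A truncated SVD acts as a projection on either group of variables, and so raises no other rank. Applying Lemma 4 at each stage gives (3) with $\kappa=(1-4r/N)^{-J}$ and $b_t=2J(\tau+\beta_t^2)$.

### 3.3 The rate at a prescribed rank

A bounded penalty removes the logarithm from the rank.

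**Assumption A.** Almost surely, $E_t(k)\le Mk^{-s}$ for $1\le k\le R$ and $1\le t\le T$. Here $s>0$ and $M\ge1$.

**Theorem 8.** *For $s\ne1/2$ and $\alpha\in(0,1)$ there is a constant $C_{s,\alpha}$ with the following property. Suppose Assumption A holds and*
$$\Delta:=C_{s,\alpha}\,M\,R^{-s}\,T^{\max\{s,1/2\}}\le\tfrac12.$$
*Run Algorithm 1 with $\eta_t=0$, $\tau_t=\tau=\alpha\Delta^2/(2T)$ and $\psi(z)=Rz/(z+\tau)$. Then all ranks are at most $R$, and with probability at least $1-\alpha$,*
$$\max_{t\le T}D_{\rm H}(\hat p_t,p_t)\le\max_{t\le T}\delta_t\le\Delta.$$

*Proof.* The rank bound follows from $\psi(1)<R$. Put $r=\lfloor\alpha R/(6400T)\rfloor$, so that $R\tau\ge3200r\Delta^2$. If $C_{s,\alpha}$ is large, the condition $\Delta\le1/2$ forces $r\ge1$. Let $L$ be maximal with $2^Lr\le R$.

Summing a geometric series gives $\Xi\le C_sMr^{1/2-s}$ for $s>1/2$, and $\Xi\le C_sMR^{1/2-s}$ for $s<1/2$. A sufficiently large $C_{s,\alpha}$ therefore ensures
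$$E_t(r)\le\Delta,\qquad70\,\Xi\le\sqrt{R\tau},\qquad4E_t(2^Lr)^2\le\tau.$$

Suppose $\tilde\delta_t\le\Delta$. Then $\operatorname{dist}(u_t,\Sigma_r)\le2\Delta$, so (2) gives $\psi(z)\le2r+\psi(4\Delta^2)$. On the other hand,
$$\psi(9\Delta^2)-\psi(4\Delta^2)\ge\frac{R\tau}{10\Delta^2}>2r.$$
Thus $z\le9\Delta^2$, and $\hat\delta\le\tilde\delta_t+\sqrt z\le4\Delta$. Since $1/\sqrt{\psi'(z)}=(z+\tau)/\sqrt{R\tau}$, the fraction in (4) is at most $(z+\tau)/5$. Also $|c|=(1-\tilde\delta_t^2)^{1/2}\ge4/5$. Hence
$$\hat\delta^2\le\tilde\delta_t^2-c^2z+\tfrac12c^2(z+\tau)+2|c|\sqrt z\,E_t(2^Lr)\le\tilde\delta_t^2+\tfrac12\tau+2E_t(2^Lr)^2\le\tilde\delta_t^2+\tau.$$

In all cases, then, $Z_t=\min\{\delta_t^2,\Delta^2\}$ is at most $\min\{\tilde\delta_t^2,\Delta^2\}+2\tau$. By Jensen's inequality and Proposition 2, $Z_t-2t\tau$ is a supermartingale. Stopping when $Z_t$ first equals $\Delta^2$ gives $\Delta^2\,\mathbb P(\max_t\delta_t\ge\Delta)\le2T\tau=\alpha\Delta^2$. ∎

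### 3.4 A priori ranks for smooth models

Our analysis needs no regularity of the computed densities, so it suffices to study the exact ones. Let the states and the parameter range over open unit cubes, and put $D=2m+d$.

**Proposition 9.** *Suppose the prior, $f$ and $g$ are positive and $K$ times continuously differentiable in the states and the parameter. Suppose the pure partial derivatives of their logarithms of orders $1,\dots,K$, evaluated along the process, have $2K$th moments bounded uniformly in time. Then $\mathbb E\|\partial_i^K\sqrt{p_t}\|^2\le Ct^K$ for each coordinate $i$, with $C$ independent of $t$.*

The proof is in Appendix A.

**Corollary 10.** *Under these hypotheses, for every $\varepsilon\in(0,1)$ the squared-TT recursion can achieve $\mathbb E\,D_{\rm H}(\hat p_t,p_t)^2\le\varepsilon^2$ for all $t\le T$ with ranks*
$$O\big((T^{K+1}/\varepsilon^2)^{\lfloor D/2\rfloor/(2K)}\big).$$

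*Proof.* Let $\mathsf P_i$ project orthogonally, in coordinate $i$, onto piecewise polynomials of degree less than $K$ on $\ell$ equal intervals. Functions in the range of $\mathsf P=\prod_i\mathsf P_i$ have TT ranks at most $(K\ell)^{\lfloor D/2\rfloor}$. Moreover,
$$\|v-\mathsf Pv\|^2\le\sum_i\|v-\mathsf P_iv\|^2\le C\ell^{-2K}\sum_i\|\partial_i^Kv\|^2.$$
Take $\phi_t=\mathsf P\sqrt{q_t}$. Since $\|c\mathsf Pu-v\|^2\le\|cu-v\|^2+\|v-\mathsf Pv\|^2$, Theorem 3 gives $\mathbb E\,\delta_t^2\le CT^{K+1}\ell^{-2K}+T\tau$. Choose $\ell$ and $\tau$ to make each term at most $\varepsilon^2/2$. ∎

The same projection shows $\mathbb E\,E_t(k)^2\le Ct^Kk^{-2K/\lfloor D/2\rfloor}$, so Corollary 6 also gives polynomial ranks for the rule (2).

## 4 Lower bounds

We now use the TT format with $\lambda\equiv1$. Throughout, $s$ and $T$ are fixed and $R\to\infty$. The symbols $O$ and $o$ may depend on $s$ and $T$, but not on the compression rule.

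### 4.1 Arbitrary rules in the marginal form

**Theorem 11.** *Consider the marginal form with $\mathcal X=[0,1]^2$, no parameter and uninformative observations. At each time, let step (b) be any deterministic map from $q_t$ to a function $\phi_t$ of rank at most $R$ and a weight $\tau_t\in[0,1]$. For all sufficiently large $R$, there are transition densities such that Assumption A holds with $M=1$ and*
$$\max_{t\le T}\delta(\phi_t,\sqrt{p_t})\gtrsim_sR^{-s}T^{\max\{s,1/2\}}.$$

Theorem 8 bounds the same quantity from above. For nonnegative $\phi_t$ and $\tau_t=0$, it is equivalent to the Hellinger error by Lemma 1(1).

*Proof.* We present a fixed input to the rule at each step, and move the accumulated error into directions that its output misses. Put $\varepsilon=R^{-s}$, and let $\mathsf E$ denote integration over the square.

*Step 1: two Gaussian estimates.* Let $\xi(x^{(1)})$ and $\zeta(x^{(2)})$ be standard Gaussian vectors in $\mathbb R^{2R}$ under Lebesgue measure. For a matrix $A\ne0$, put
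$$L_A=\xi^\top A\zeta,\qquad S_A=L_A/|A\zeta|.$$
Then $L_A$ has the same rank and norm as $A$, its $L^4$ norm is at most $\sqrt3\|A\|$, and $S_A$ is standard normal. Call $A$ *flat* if $\|A\|_{\rm op}=O(R^{-1/2}\|A\|)$. For flat $A$,
$$\big\|L_A-\|A\|S_A\big\|^2\le\operatorname{Var}(|A\zeta|^2)/\|A\|^2\le2\|A\|_{\rm op}^2=o(\|A\|^2).\tag{6}$$
If, in addition, $Z$ has rank at most $R+1$ and $A^\top\mathsf E[\xi Z|x^{(2)}]=0$, then
$$\big\|\mathsf E[Z|S_A]-\mathsf EZ\big\|=O(R^{-1/4}\|Z\|).\tag{7}$$

To prove (7), note first that $\langle Z,S_A\rangle=0$. Let $h=\sum_{j\ge2}h_jH_j$, with $H_j$ the orthonormal Hermite polynomials and $\sum h_j^2=1$. The Gram kernel of $h(S_A)$ in the second variable is $\sum_jh_j^2\varrho^j$, where $\varrho$ is the cosine between $A\zeta$ and an independent copy $A\zeta'$. So the singular values of $h(S_A)$ satisfy $\sum_i\sigma_i^4\le\mathsf E\varrho^4$.

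Now $\mathsf E\langle A\zeta,A\zeta'\rangle^4\le9\|A\|_{\rm op}^4\|A\|^4$, and $|A\zeta|^2\ge\|A\|^2/2$ outside a set whose measure is exponentially small in $R$. Hence $\mathsf E\varrho^4=O(R^{-2})$. Von Neumann's trace inequality and Hölder's inequality give
$$|\langle Z,h(S_A)\rangle|\le\|Z\|(R+1)^{1/4}\Big(\sum_i\sigma_i^4\Big)^{1/4}=O(R^{-1/4}\|Z\|),$$
which proves (7).

*Step 2: the targets.* Numbers $a_t,b_t,c_t=O(\varepsilon/\sqrt R)$ and ranks $r_t\le R$ will be chosen in Step 4, independently of the rule. Let $\rho_t$ be the probability density proportional to $(1+a_tL_I)^2$, and let $\phi_t$ be the output of the rule at time $t$ on input $\rho_t$.

The vectors $\mathsf E[\xi\phi_t|x^{(2)}]$ lie in a subspace of dimension at most $R$. Let $\Pi_t$ be an orthogonal projection of rank $R$ that annihilates it, and let $P_t\le\Pi_t$ be an orthogonal projection of rank $r_t$. Define
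$$M_t=c_tI+b_tP_t,\qquad A_t=\Pi_tM_t,\qquad W_t=M_t-a_tI,\qquad B_t=\|A_t\|.$$
The choice in Step 4 will ensure
$$W_1=0,\qquad\|W_{t+1}\|=B_t,\qquad\varepsilon=O(B_t).\tag{8}$$
In particular, $A_t$ and $W_{t+1}$ are flat. We construct transitions such that
$$q_t=\rho_t\quad\text{exactly},\qquad p_t=1+2L_{M_t}+o(\varepsilon)\quad\text{in }L^2.\tag{9}$$
If $\delta(\phi_t,\sqrt{p_t})\ge B_T/2$ at some time, we stop and take $f\equiv1$ from then on.

Relation (9) implies $\sqrt{p_t}=1+L_{M_t}+o(\varepsilon)$. Indeed,
$$\sqrt p-1-L=\frac{p-1-2L}{1+\sqrt p}+L\,\frac{1-\sqrt p}{1+\sqrt p},$$
and the last fraction has $L^4$ norm at most $\|p-1\|^{1/2}$. Since $\phi_T\perp L_{A_T}$, relation (9) at time $T$ gives $\delta(\phi_T,\sqrt{p_T})\ge B_T-o(\varepsilon)$. Whether or not we stop early, the maximal error is at least $B_T/2$.

*Step 3: the transitions.* At $t=1$, draw the state from $\rho_1$. Suppose (9) holds at time $t$ and we have not stopped. After rescaling, $\phi_t=1+Z$ has unit norm and $\|Z\|=O(\varepsilon)$. Thus $\mathsf EZ=O(\varepsilon^2)$ and $\hat p_t=1+(1-\tau_t)(2Z+Z^2)$.

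Split $\mathbb R$ into $\ell=\lceil\log R\rceil$ intervals of equal Gaussian measure. Let $F$ be the Markov kernel that finds the interval containing $S_{A_t}$, and then draws a point uniformly from the set where $S_{W_{t+1}}$ lies in that interval. Acting on densities, $F$ is a contraction in $L^2$, and $\|Fh\|_\infty\le\ell\|h\|_{L^1}$.

By (7), $\varphi:=F\hat p_t=1+o(\varepsilon)$ in $L^2$. Also $\|\varphi-1\|_\infty=O(\ell\varepsilon)=o(1)$. Since $(I-\Pi_t)\xi$ is independent of $(\Pi_t\xi,\zeta)$, we have $FL_{M_t}=FL_{A_t}$. Further, $FS_{A_t}=S_{W_{t+1}}+o(1)$ because $\ell\to\infty$. With (6) and (8), this gives
$$h:=F(p_t-\hat p_t)=2L_{W_{t+1}}+o(\varepsilon),\qquad\|h\|_\infty=O(\ell\varepsilon).$$

Let the kernel $G$ keep its input with probability $\min\{1,\rho_{t+1}/\varphi\}$, and otherwise redraw it from the density proportional to $(\rho_{t+1}-\varphi)_+$. Then $G\varphi=\rho_{t+1}$, and
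$$|Gh-h|\le\|h/\varphi\|_\infty\,|\rho_{t+1}-\varphi|,$$
so $Gh=h+O(\ell\varepsilon^2)$. The transition $GF$ has a density. It gives $q_{t+1}=\rho_{t+1}$ and $p_{t+1}=\rho_{t+1}+Gh$, which is (9) at time $t+1$.

*Step 4: the parameters.* Approximate $\sqrt{p_t}$ by $1$ when $k\le r_t$, and by $1+b_tL_{P_t}$ when $k>r_t$. This shows that Assumption A holds for large $R$ provided
$$\|M_t\|\le\tfrac12r_t^{-s},\qquad c_t\sqrt{2R}\le\tfrac12\varepsilon.\tag{10}$$
Note that $\|M_t\|\le\sqrt2B_t$ for $b_t,c_t\geq0$. Start with $a_1=c_1=\mu\varepsilon/\sqrt R$, $b_1=0$ and $r_1=R$, where $\mu\le1/3$. Then $B_1=\mu\varepsilon$.

If $s\le1/2$, take $\mu=1/3$ and, for $t\ge2$,
$$a_t=c_t=c_1,\qquad r_t=\lfloor RT^{-1/s}\rfloor,\qquad b_t=B_{t-1}/\sqrt{r_t}.$$
Then $B_t^2=B_{t-1}^2+B_1^2+2B_1B_{t-1}\sqrt{r_t/R}$, so $\sqrt t\,B_1\le B_t\le tB_1$. Both (8) and (10) hold, and $B_T\ge\varepsilon\sqrt T/3$.

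If $s>1/2$, take, for $t\ge2$,
$$c_t=0,\qquad r_t=\Big\lfloor\frac{4sR}{t+4s}\Big\rfloor,\qquad a_t=\frac{b_tr_t}{2R}.$$
Then $\|W_t\|^2=B_t^2(1-r_t/(2R))$, and (8) determines $b_t>0$. We obtain
$$B_t^2=(1+o(1))\,B_1^2\prod_{k=2}^t\frac{k+4s}{k+2s}\asymp_s\mu^2\varepsilon^2t^{2s}.$$
Since $r_t^{-s}\ge\varepsilon\,(t/(4s))^s$, condition (10) holds for a small $\mu$ depending only on $s$. Hence $B_T\gtrsim_s\varepsilon T^s$. ∎

**Remark 12.** In the last case we may instead keep $r_t=r$ for $t\geq2$, with $r/R$ fixed. Then $E_t(r+1)\le2B_1$ for all $t$, while the maximal error is at least $\frac12B_1e^{(T-1)r/(4R)}$. An exponential factor like the one in Theorem 5 is therefore unavoidable when the working rank is only a fixed multiple of the benchmark rank.

### 4.2 Rules of SVD type in the joint form

In the joint form, $q_t$ may reveal both the transition and the previous output. An unrestricted map could then store its whole history in trailing digits, so we restrict the rules.

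Let $m=1$ and $d=2$, and consider inputs $a(x_t)U(\theta_1,\theta_2)a'(x_{t-1})$. A rule is *of SVD type* if its output is $a\,\Phi\,a'$, where $\Phi$ is a linear combination of products of left and right singular functions of $U$ whose singular values are positive and at least $\sigma_R(U)$. The coefficients and $\tau_t$ may depend on anything, including the exact posterior. This class contains TT-SVD, soft thresholding, and best approximation at any rank up to $R$. In particular, it contains the rule of Theorem 8 with exact minimization in (2).

**Theorem 13.** *For all sufficiently large $R$, there is a model with $m=1$, $d=2$ and bounded densities that satisfies Assumption A with $M=1$ and has the following property. For every rule of SVD type applied to $\sqrt{q_t}$, with probability at least $1/2$,*
$$D_{\rm H}(\hat p_T,p_T)\gtrsim_sR^{-s}T^{\max\{s,1/2\}}.$$

*Proof.* We let $\theta_1$ and $\theta_2$ range over finite sets, identified with equal subintervals of $[0,1]$. We specify finite-valued observations $O_t$ through their laws given $\theta$ and $O_{1:t-1}$. To obtain a state-space model, let $X_t$ be uniform on a subinterval encoding $O_{1:t}$, and let $Y_t$ be uniform on the same subinterval.

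Then $\sqrt{p_t}$ and $\sqrt{q_t}$ have the product form above, with indicators $a$ and $a'$. For $t\geq2$, the square of the middle factor of $\sqrt{q_t}$ is the likelihood of $O_t$ times an affine function of $\Phi_{t-1}^2$.

Put $\nu=1/(s+1/2)$. For Assumption A it suffices that the singular values of $\sqrt{p_t}$ at the middle unfolding satisfy
$$\sum_{i\ge2}\sigma_i^\nu\le1.\tag{11}$$
Indeed, then $\sigma_{k+1}\le k^{-1/\nu}$ and $E_t(k)^2\le\sigma_{k+1}^{2-\nu}\le k^{-2s}$.

*Case $s>1/2$: the model.* Let $\mathsf J$ denote an all-ones matrix and $\circ$ the entrywise product. Set
$$A=\lceil40s\rceil,\quad K_t=\lceil t/A\rceil,\quad r_t=\lceil R/K_t\rceil,\quad e_t=3^{-1/\nu}\Big(\frac{t+A}{4AR}\Big)^s.$$
Let $c_1=c_0/\sqrt2$, and $c_t=c_{t-1}\sqrt{1-1/(16K_t)}$ for $t\ge2$. Put $b_t=e_t/c_t$ for $t\geq1$, $b_0=0$ and $r_0=R$. Choose $c_0$ so that $b_T=1/2$. Then $c_0\sqrt R=o(1)$. Since $t+A-1\ge AK_t$,
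$$1\le\frac{b_t}{b_{t-1}}\le\exp\Big(\frac1{40K_t}+\frac1{16K_t}\Big)\le1+\frac1{8K_t},\qquad t\ge2.\tag{12}$$

At time $1$, let $\mathsf G_0=(\mathsf J-b_1I)/\sqrt2$ and $\mathsf G_1=b_1I$. At time $t\ge2$, let
$$\mathsf G_0=\frac{c_t}{c_{t-1}}\Big(\mathsf J-\frac{b_t-b_{t-1}}{1-b_{t-1}}I\Big),\qquad\mathsf G_n=\frac{(1-b_{t-1})\mathsf J+b_{t-1}I}{4K_t}\quad(1\le n\le K_t).$$
In both cases $\sum_n\mathsf G_n(i,j)^2\le1$ for all $i,j$.

Write $\theta_1=(i,z_1,\dots,z_T)$ and $\theta_2=(j,z'_1,\dots,z'_T)$. The digits $z_t,z'_t$ are independent and uniform modulo $K_t+1$. Independently of them, $(i,j)\in\{0,\dots,R\}^2$ has a prior whose entrywise square root is $[\omega]\oplus c_0R^{-1/2}\mathsf J$, where $\omega^2=1-Rc_0^2\to1$.

An *ordinary* observation is $O_t=(S_t,z_t-n,z_t'-n)$. Here $n\in\{0,\dots,K_t\}$ is hidden, $S_t\subset S_{t-1}$ has size $r_t$, and $S_0=\{1,\dots,R\}$. It can occur only if all earlier observations were ordinary with $n=0$, a condition determined by $\theta$ and $O_{1:t-1}$. In that case $(S_t,n)$ has probability
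$$\binom{r_{t-1}}{r_t}^{-1}\Big[\mathbf 1\{i=j=n=0\}+\frac{r_{t-1}}{r_t}\mathbf 1\{i,j\in S_t\}\,\mathsf G_n(i,j)^2\Big].$$
These probabilities sum to at most one. With the remaining probability $O_t$ reveals $\theta$, after which the posterior has rank one. All observations are ordinary with probability at least $\omega^2\ge1/2$.

*The exact posterior.* Consider an ordinary history, and discard unused digits and zero rows and columns. By induction, the square root of the posterior is proportional to
$$V_t=[\omega]\oplus\bigoplus_{n=0}^{K_t}\frac{c_{t-1}}{\sqrt{r_t}}\,\mathsf G_n\circ(\mathsf J-b_{t-1}I),\qquad\omega\le\|V_t\|\le1,$$
with blocks of order $r_t$. The *main block*, $n=0$, equals $c_tr_t^{-1/2}(\mathsf J-b_tI)$. For $t\ge2$ the other blocks are constant.

Apart from $\omega$, the nonzero singular values of $V_t$ consist of:

- at most $T+1$ values bounded by $c_0\sqrt R=o(1)$;
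- $r_t-1$ values equal to $e_t/\sqrt{r_t}$;
- only at $t=1$, $R$ values equal to $\sqrt2e_1/\sqrt R$.

Since $r_t\le2R/K_t$ and $t+A\le2AK_t$, we have $(e_tr_t^s)^\nu\le1/3$. The sum in (11) is thus at most $(1+\sqrt2)/3+o(1)<1$.

*The computed posterior.* We claim that it is constant on the main block and independent of unused digits. This holds for the prior. If it holds at time $t-1$, the input at time $t$ is $[\omega']\oplus\bigoplus_nh\mathsf G_n$ for some $\omega',h\ge0$.

For $t\ge2$, the blocks with $n\ge1$ supply $K_tr_t\ge R$ singular values, each at least $hb_{t-1}/(4K_t)$. Vectors supported on the main block with zero sum are also singular vectors. By (12) and $b_{t-1}\le1/2$, their singular value is strictly smaller, or it is zero if $h=0$. At $t=1$ the corresponding values are $hb_1$ and $hb_1/\sqrt2$.

Every retained singular vector is therefore orthogonal to these zero-sum vectors, and so constant on the main block. It is also independent of unused digits. This proves the claim.

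The main block of $V_T$ has distance $e_T\sqrt{1-1/r_T}$ from the constant matrices. Hence $D_{\rm H}(\hat p_T,p_T)\ge e_T/2\gtrsim_s(T/R)^s$ on every ordinary history.

*Case $s\le1/2$.* Let $H$ be a Hadamard matrix whose order $N\in[R,2R)$ is a power of two, and put $b=10^{-1/\nu}(2R)^{-s}$. Let $\theta_1=(i_t,\chi_t,z_t)_{t\le T}$ and $\theta_2=(j_t,\chi'_t,z'_t)_{t\le T}$ be uniform, where $i_t,j_t\in\{1,\dots,N\}$ and the other entries are signs.

For $t\geq2$, the observation $O_t$ reveals $(i_{t-1},j_{t-1},\chi_{t-1},\chi'_{t-1})$. For every $t$, it also reports two signs $o,o'$ with probability $w_t^2/(4+20b^2)$, where
$$w_t=1+bH_{i_tj_t}\big(2o\,\chi_t\chi'_t+o'z_tz'_t\big).$$
The singular values of $w_t$ are $1$, then $2b/\sqrt N$ and $b/\sqrt N$, each of the last two with multiplicity $N$. Only the last group involves $z_t,z_t'$. By induction, the input is proportional to $w_t$ on the rectangle of revealed values, and the output depends on none of the $z_k,z'_k$.

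On that rectangle, $\sqrt{p_t}$ is proportional to $\prod_{k\le t}w_k$. With the other variables fixed, each factor has the form $\gamma\pm bz_kz_k'$, where $\gamma\in[1/2,3/2]$. The sum in (11) is therefore at most
$$(1+(2b)^\nu)^T\big(1+5(bN^s)^\nu\big)-1\le\tfrac12+o(1).$$
Averaging $\sqrt{p_T}$ over all $z_k,z_k'$ retains at most a fraction $(1+b^2/4)^{-T}$ of its squared norm. Hence, for large $R$,
$$2D_{\rm H}(\hat p_T,p_T)^2\ge1-(1+b^2/4)^{-T}\ge Tb^2/5.\qquad∎$$

## 5 Conclusion and further questions

The accuracy of the squared-TT recursion is controlled by the compressibility of the exact posteriors, without any forgetting property of the model. In the worst case, recursion costs a factor $\sqrt T$ in error when $s<1/2$, and a factor $T$ in rank when $s>1/2$.

Our results bound the stored ranks, not the cost of computing $u_t$ from point evaluations. The lower bounds require $R$ to be large in terms of $T$. The borderline case $s=1/2$, general randomized rules and misspecified data remain open.

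## Appendix A. Regularity of the exact posterior

*Proof of Proposition 9.* Let $P=p(\theta,x_{0:t},y_{1:t})$ and $\partial=\partial_i$, and write $\|\cdot\|_q$ for moment norms under $\mathbb P$. By Fatou's lemma, the marginal densities used below are positive and lower semicontinuous in the states and the parameter. They are therefore locally bounded away from zero.

We first show
$$\|\partial^l\log P\|_{2K/l}\le Ct^{l/2},\qquad1\le l\le K.\tag{13}$$
For a state coordinate, $\partial^l\log P$ has at most three terms. For a parameter coordinate it has $O(t)$ terms, which settles $l\ge2$.

For $l=1$, the function $\int|\partial(fg)|\,dx_k\,dy_k$ is integrable against the density of $(\Theta,X_{k-1})$, hence locally integrable. We may thus differentiate $\int fg\,dx_k\,dy_k=1$ weakly. This shows that the terms $\partial\log(fg)$ are martingale differences. Burkholder's inequality bounds the $L^{2K}$ norm of their sum by $C\sqrt t$, proving (13).

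By Faà di Bruno's formula, $\partial^aP=PW_a$, where $W_a$ is a linear combination of products $\prod_l(\partial^l\log P)^{k_l}$ with $\sum_llk_l=a$. Hölder's inequality and (13) give $\|W_a\|_{2K/a}\le Ct^{a/2}$. Hence $\pi_t=\int P\,dx_{0:t-2}$ has weak derivatives $\partial^a\pi_t=\pi_tw_a$, where
$$w_a=\mathbb E[W_a\,|\,X_t,\Theta,X_{t-1},Y_{1:t}]$$
obeys the same bound.

On almost every line parallel to axis $i$, the chain rule gives $\partial^K\sqrt{\pi_t}=\sqrt{\pi_t}\,Q$. Here $Q$ is a linear combination of products $\prod_aw_a^{k_a}$ with $\sum_aak_a=K$. A second application of Hölder's inequality yields $\mathbb E\|\partial^K\sqrt{p_t}\|^2=\mathbb E\,Q^2\le Ct^K$. ∎
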